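# Refitting a Sparse Finite Mixture of Regressions: Hidden Model Selection and Its Exact Cost for Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data splitting is used with sparse finite mixtures of regressions so that the observations that supply the tests play no part in choosing the model. We ask whether it achieves this when the selected model contains superfluous covariates. It does not, because maximum likelihood on the second half chooses which subpopulation receives which selected covariates. With $K$ components, the worst-case asymptotic size of a level-$\alpha$ Wald or likelihood ratio test in a correctly specified sub-model is exactly $1-(1-\alpha)^{K!}$. At $\alpha=.05$ this is .26 for three components and .71 for four. The reason is that, for $K\ge3$, a single refit can imitate the selection of the best of $K!$ arbitrary linear regressions, even when the covariates are Gaussian and independent of the response. The factor $K!$ survives a Bonferroni adjustment over all selected coefficients. It also survives an order constraint on the mixing probabilities when these are tied. A constraint computed from the first half restores the nominal level.

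KEY WORDS: Data splitting, Family-wise error rate, Label switching, Over-fitted model, Post-selection inference.

## 1 INTRODUCTION

In a sparse finite mixture of regressions (FMR), each subpopulation has its own set of active covariates, usually estimated by penalized likelihood (Khalili and Chen, 2007; Städler et al., 2010). To test the selected coefficients, Khalili and Vidyashankar (2018) select a sub-model on one half of the data, refit it by maximum likelihood on the other half, and use Wald statistics with a Bonferroni adjustment. They prove that the family-wise error rate (FWER) is asymptotically controlled when the selector is consistent.

A consistent selector, however, eventually passes no true null hypothesis to the second stage. The tests are needed when the selector includes too much, and this is common. In the Gaussian simulations of that paper, SCAD retains an inactive coefficient in between 6% and 100% of the runs. In linear regression such over-fitting does no harm: splitting is valid whenever the selected model contains the true one (Cox, 1975; Wasserman and Roeder, 2009; Meinshausen et al., 2009). Is the same true for mixtures?

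For a motivating case, suppose that a market has two segments and that the first half selects an irrelevant attribute for "segment 1" only. The likelihood on the second half does not know which segment that was. It has one local maximum with the attribute in each segment, and it prefers the one in which the attribute looks more significant. The reported statistic is thus the larger of two. With $K$ components there can be $K!$ competing fits. They are built from the same $K$ subpopulations and the same covariates, so one might expect them to be too dependent to act as $K!$ separate attempts. We show that they can be as good as independent.

That a mixture can be estimated only up to relabelling is classical (Redner, 1981; Stephens, 2000). In the full model all relabellings give the same fit, but a sparse sub-model is a union of different smooth pieces that cross at the true distribution. Likelihood theory at such crossings goes back to Chernoff (1954) and is developed by Drton (2009), and our Proposition 1 is an instance of it. That theory takes the geometry of the pieces as given, whereas our question is which geometries an FMR can produce. The worst-case point of view is that of Berk et al. (2013) for explicit selection in linear models. Later work on sparse FMRs treats debiased tests for two components (Zhang et al., 2020) and selection with an overspecified order (Khalili et al., 2026). To our knowledge the selection hidden in the refit has not been studied. Our contributions are as follows.

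1. We find the exact worst-case error rate of the second stage, for every $K$ and $\alpha$ (Theorem 1). The lower bound follows from a universality result: every choice among $K!$ distinct linear regressions of equal dimension is a limit of FMR refits (Theorem 2).

2. When all selected coefficients are tested, we show that the inflation factor $K!$ is sharp at small levels. On the logarithmic scale it is reached with polynomially many covariates. Both statements also hold under an order constraint on the mixing probabilities (Theorem 3).

3. We give a refit that controls the FWER without selection consistency (Theorem 4).

Section 2 fixes the notation and Section 3 states the main results. Section 4 gives numerical consequences and the remedy, and Section 5 concludes. Appendix A lists the regularity conditions and Appendix B contains the proofs.

## 2 DEFINITIONS AND NOTATION

An FMR of known order $K\ge2$ has conditional density

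$$f(y;\boldsymbol x,\boldsymbol\Psi)=\sum_{j=1}^K\pi_j\,h\big(y;g(\beta_{j0}+\boldsymbol x^\top\boldsymbol\beta_j),\phi_j\big),\qquad \boldsymbol x\in\mathbb R^d,\quad\boldsymbol\Psi\in\Theta .$$

The observations are independent and identically distributed, with true parameter $\boldsymbol\Psi_0$ and active sets $S_k^0=\{l\ge1:\beta^0_{kl}\ne0\}$. A sub-model is a list $S=(S_1,\dots,S_K)$ of subsets of $\{1,\dots,d\}$. Its parameter space $\Theta_S$ sets the slope $\beta_{jl}$ to zero for $l\notin S_j$. We call the components of a fitted model *slots*, to distinguish them from the true components.

**Definition 1** *A* matching *is a permutation $\sigma$ of $\{1,\dots,K\}$. The parameter $\boldsymbol\Psi^\sigma$ has component $\sigma(j)$ of $\boldsymbol\Psi$ in slot $j$. The matching is* admissible *for $S$ if $S^0_{\sigma(j)}\subseteq S_j$ for all $j$. We write $N$ for the number of admissible matchings and call $S$* correct *if $N\ge1$.*

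Thus $N$ is the permanent of the matrix with entries $1\{S_k^0\subseteq S_j\}$. If the true components share their active covariates, then $N=K!$ for every correct $S$.

The data are split into halves $\mathcal D_1$ and $\mathcal D_2$, each of size $m$. The first half determines $S$ and a family $\mathcal G\subseteq\{(j,l):l\in S_j\}$ of $r\ge1$ coefficients to be tested. Until Section 4 we treat $S$ and $\mathcal G$ as fixed, which amounts to conditioning on $\mathcal D_1$.

Let $\ell$ be the log-likelihood of $\mathcal D_2$. The *refit* $\widehat{\boldsymbol\Psi}$ is a maximizer of $\ell$ over $\Theta_S$, and $\hat\sigma$ is the matching for which $\boldsymbol\Psi_0^{\sigma}$ is nearest to it. Put $t_{jl}=\hat\beta_{jl}/\mathrm{SE}(\hat\beta_{jl})$, with standard errors from the observed or empirical information of the sub-model. For $(j,l)\in\mathcal G$, the hypothesis $\beta_{jl}=0$ is rejected when the two-sided normal or Student p-value is at most $\alpha/r$.

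**Definition 2** *Let $\mathcal N_\sigma=\{(j,l):\beta^0_{\sigma(j),l}=0\}$. The* FWER *is the probability of rejecting a member of $\mathcal N_{\hat\sigma}$. The family $\mathcal G$ is* null *if $\mathcal G\subseteq\mathcal N_\sigma$ for every admissible $\sigma$.*

We write $F(\alpha)$ for the limit of the FWER as $m\to\infty$, when it exists. We also consider the Wald statistic $W$ and the likelihood ratio statistic $\Lambda$ for the hypothesis that all coefficients in $\mathcal G$ vanish. Both are referred to $\chi^2_r$.

Our lower bounds use models in which the truth of a hypothesis does not depend on labels.

**Definition 3** *A* noise model *is a Gaussian* FMR *in which $Y\sim\sum_k\pi_kN(\mu_k,1)$, with distinct $\mu_k$, is independent of $\boldsymbol X\sim N_d(\boldsymbol 0,\Sigma)$, with $\Sigma$ nonsingular.*

In a noise model every sub-model is correct, $N=K!$, and every rejection is false. The weights, intercepts and variances are unknown to the analyst. The score of $\beta_{kl}$ is $s_k(Y)X_l$, where

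$$s_k(y)=\pi_k(y-\mu_k)\varphi(y-\mu_k)/f(y),\qquad \Gamma_{jk}=E\{s_j(Y)s_k(Y)\}. \tag{1}$$

Here $\varphi$ is the standard normal density and $f$ is the density of $Y$.

## 3 HYPOTHESIS TESTING IN AN OVER-FITTED MODEL

Conditions (RC1) and (RC2) of Appendix A are in force throughout. All noise models satisfy them.

### 3.1 The selection made by the refit

Let $\mathcal H\subset L^2(P)$ be the span of the scores of the full model at $\boldsymbol\Psi_0$. Define $Z_m\in\mathcal H$ by

$$\langle v,Z_m\rangle=m^{-1/2}\sum_{i\in\mathcal D_2}v(\boldsymbol X_i,Y_i),\qquad v\in\mathcal H .$$

It converges in law to a standard Gaussian vector $Z$ on $\mathcal H$.

For admissible $\sigma$, let $V_\sigma$ be spanned by the scores of the weights, the intercepts, the dispersions, and the slopes $\beta_{\sigma(j),l}$ with $l\in S_j$. Let $V'_\sigma$ be the same span without the slopes with $(j,l)\in\mathcal G$. Denote the orthogonal projections on these spaces by $P_\sigma$ and $P'_\sigma$. Finally, let $u_{\sigma,jl}$ be the normalized residual of the score of $\beta_{\sigma(j),l}$ on the other scores spanning $V_\sigma$.

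**Proposition 1** *Let $S$ be correct. For each admissible $\sigma$ there is a local maximizer $\widehat{\boldsymbol\Psi}_\sigma\to\boldsymbol\Psi_0^\sigma$ in probability, and*

$$2\{\ell(\widehat{\boldsymbol\Psi}_\sigma)-\ell(\boldsymbol\Psi_0)\}=\|P_\sigma Z_m\|^2+o_p(1). \tag{2}$$

*At this maximizer $t_{jl}=\langle u_{\sigma,jl},Z_m\rangle+o_p(1)$ for $(j,l)\in\mathcal G\cap\mathcal N_\sigma$, and $W=\|(P_\sigma-P'_\sigma)Z_m\|^2+o_p(1)$ if $\mathcal G$ is null. With probability tending to one, the refit is a $\widehat{\boldsymbol\Psi}_\sigma$ of largest likelihood.*

Each local maximizer therefore gives valid tests. The difficulty is that the same $Z_m$ decides which of them is reported.

**Example 1.** Take a noise model with $\Sigma=I_r$. Put all $r$ covariates in slot 1 and test them. Then $W$ and $\Lambda$ converge to the maximum of $K$ dependent $\chi^2_r$ variables, one for each value of $\sigma(1)$. As the gaps between the $\mu_k$ grow, $\Gamma\to\mathrm{diag}(\pi_1,\dots,\pi_K)$ and these variables become independent. The size then tends to $1-(1-\alpha)^K$, so well-separated components give no protection.

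### 3.2 The exact worst case

**Theorem 1** *Let $K\ge2$ and $\alpha\in(0,1)$.*

**(i) upper bound:** *For every correct $S$ and every $\mathcal G$,*

$$\limsup_{m\to\infty}\mathrm{FWER}\le1-(1-\alpha)^N\le1-(1-\alpha)^{K!}.$$

*If $\mathcal G$ is null, the same bounds hold for the sizes of the tests based on $W$ and $\Lambda$.*

**(ii) sharpness:** *For every $r\ge1$, the supremum over noise models and sub-models of the limiting size of each of these two tests is $1-(1-\alpha)^{K!}$. For $r=1$ this is also the supremum of $F(\alpha)$.*

Part (ii) is a special case of a more general fact. Attach to each permutation $\sigma$ a $p\times r$ matrix $D_\sigma$ of rank $r$, and suppose that the $K!$ column spaces are distinct. Regress $G\sim N_p(\boldsymbol 0,I)$ on each $D_\sigma$ and keep the regression with the smallest residual sum of squares. Let $T^*\in\mathbb R^r$ be its vector of $z$-statistics and $W^*$ its regression sum of squares.

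**Theorem 2** *Let $K\ge3$, and fix any such matrices $D_\sigma$ and any mixing probabilities. There are a sub-model $S$, a family $\mathcal G$ of size $r$, and noise models indexed by $\epsilon>0$ for which*

$$\big((t_{jl})_{(j,l)\in\mathcal G},\,W,\,\Lambda\big)\xrightarrow{d}(T^*,W^*,W^*)$$

*as $m\to\infty$ and then $\epsilon\to0$.*

The idea of the construction is as follows. When the intercepts are close, $s_k/\pi_k$ is nearly an affine function of $\mu_k$. Any three of these functions then satisfy an approximate linear relation, whose coefficients reveal which three components are involved. With three correlated covariates, placed in three slots, adjustment for nuisance parameters multiplies a score by one of these coefficients. Chains of such triples evaluate polynomials, and polynomials can interpolate any function of $\sigma$.

### 3.3 Testing all selected coefficients

The models in Theorem 2 are nearly degenerate, and only a few of their coefficients are tested. At small levels neither feature is needed.

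**Proposition 2** *Let $S$ be correct, with $S_1,\dots,S_K$ distinct, and let $\mathcal G$ be null. Suppose that for each admissible $\sigma$ the asymptotic covariance matrix of the free slopes of $\widehat{\boldsymbol\Psi}_\sigma$ has no zero entry. Then $F(\alpha)/\alpha\to N$ as $\alpha\to0$.*

**Does ordering the mixing probabilities help?**

Khalili and Vidyashankar (2018) assume that $\pi_1\le\dots\le\pi_K$. Renaming the slots in this order after fitting does not change which fitted coefficients are declared significant. One may instead impose the order during the maximization, and we call the result the *ordered refit*. This leaves at most one matching when the true weights are distinct. It leaves all of them when the weights are equal, which the assumption permits.

**Theorem 3** *Consider noise models with $\pi_k=1/K$, and let $\mathcal G$ consist of all selected coefficients. The following hold both for the refit and for the ordered refit.*

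**(i) small levels:** *Let $d=K$, $S_j=\{j\}$ and $\Sigma=(1-\varrho)I+\varrho\boldsymbol 1\boldsymbol 1^\top$. Suppose that $\Gamma$ has no zero entry, as is the case when the intercepts are close enough. For all but finitely many $\varrho\in(0,1)$,*

$$\lim_{\alpha\to0}F(\alpha)/\alpha=K!.$$

**(ii) many components:** *There is a sequence of noise models and sub-models, with $d\le3K^6$, such that for every $c\in(0,1)$,*

$$F\big((K!)^{-c}\big)\to1\qquad\text{as }K\to\infty .$$

By Theorem 1(i), the conclusion of (ii) fails for the refit when $c>1$.

## 4 NUMERICAL CONSEQUENCES AND A REMEDY

### 4.1 Error rates for one split and for many

Table 1 evaluates the formulas above. Its last column is the smallest critical value for a single $|t_{jl}|$ that has asymptotic level .05 in all correct sub-models.

Table 1: Limiting size of a nominal 5% test of one coefficient.

| $K$ | Separated components (Example 1) | Worst case (Theorem 1) | Valid critical value |
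|---|---|---|---|
| 2 | .098 | .098 | 2.24 |
| 3 | .143 | .265 | 2.63 |
| 4 | .185 | .708 | 3.07 |
| 5 | .226 | .998 | 3.52 |

The Gaussian simulations of Khalili and Vidyashankar (2018) are unlikely to display the effect. Their active sets are $\{1,2,3,5,6\}$ and $\{1,3,4,5\}$, so a second matching is admissible only when three particular false inclusions occur together.

Their multiple-split method combines the p-values $p^1,\dots,p^B$ from $B$ splits. The averaging rule rejects if twice the mean is at most $\alpha$. The quantile rule rejects if at least a fraction $\delta$ of the $p^b$ are at most $\alpha\delta$. Neither rule removes the problem.

**Corollary 1** *For each $\eta>0$ there are a noise model, a sub-model and a coefficient with the following property. If every split selects this sub-model and tests this coefficient alone, then for any $B$ the averaging and quantile rules reject with asymptotic probabilities at least*

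$$1-\frac{2}{\alpha(K!+1)}-\eta\qquad\text{and}\qquad1-\frac{(1-\alpha\delta)^{K!}}{1-\delta}-\eta .$$

For $K=5$, $\alpha=.05$, $\delta=1/2$ and small $\eta$, these bounds exceed .66 and .90.

### 4.2 Anchoring the refit

The first half must pass on which component each selected set belongs to, as well as the sets themselves.

**Algorithm 1 (Anchored refit)**

**Step 1:** From $\mathcal D_1$ compute a sparse estimate $\widetilde{\boldsymbol\Psi}$, its active sets $S$, and the family $\mathcal G$.

**Step 2:** Maximize the likelihood of $\mathcal D_2$ over those $\boldsymbol\Psi\in\Theta_S$ that satisfy $|\boldsymbol\Psi-\widetilde{\boldsymbol\Psi}|\le|\boldsymbol\Psi-\widetilde{\boldsymbol\Psi}^\tau|$ for all permutations $\tau$.

**Step 3:** Test each coefficient in $\mathcal G$ at level $\alpha/r$, using this maximizer in place of the refit.

Here $|\cdot|$ is the Euclidean norm, with all $K$ weights counted as coordinates. The region in Step 2 is the one used for pivotal reordering of posterior samples (Marin et al., 2005). For testing it must constrain the fit, since reordering afterwards does not undo the selection.

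**Theorem 4** *Suppose that $\min_\sigma|\widetilde{\boldsymbol\Psi}-\boldsymbol\Psi_0^\sigma|\to0$ in probability. Then the* FWER *of Algorithm 1, conditional on $\mathcal D_1$, is at most $\alpha+o_p(1)$.*

## 5 SUMMARY AND CONCLUSION

A sparse FMR sub-model is a collection of up to $K!$ regular models, and maximum likelihood selects among them. In the worst case this is exactly as harmful as reporting the most significant of $K!$ independent tests. The FWER theorems of Khalili and Vidyashankar (2018) are not contradicted, since they assume a consistent selector. Our results show that this assumption cannot be weakened to containment of the true model, as it can in linear regression, unless the second stage is modified.

All limits here are taken with the model fixed, and the extremal models may need very large samples. We have not determined the exact worst-case FWER at a fixed $K$ and $\alpha$ when $\mathcal G$ must contain every selected coefficient. Theorem 3 settles that case only as $\alpha\to0$ and, on the logarithmic scale, as $K\to\infty$.

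## APPENDIX A: REGULARITY CONDITIONS

**(RC1)** The set $\Theta$ is compact and invariant under relabelling. The point $\boldsymbol\Psi_0$ is interior and has distinct components. The only parameters that give the true distribution are the $\boldsymbol\Psi_0^\sigma$. The function $\log f$ is continuous in $\boldsymbol\Psi$, and $E\sup_\Theta|\log f|<\infty$.

**(RC2)** Near $\boldsymbol\Psi_0$, $\log f$ is twice continuously differentiable. Its second derivatives and squared first derivatives are bounded there by an integrable function. The score at $\boldsymbol\Psi_0$ has mean zero, and its covariance matrix is positive definite and equal to minus the expected Hessian.

For Gaussian components we take $\Theta$ to bound the weights and variances away from zero.

## APPENDIX B: PROOFS

**Proof of Proposition 1.** Choose $\rho>0$ smaller than every nonzero slope $|\beta^0_{kl}|$ and than a quarter of the least distance between two of the points $\boldsymbol\Psi_0^\sigma$. Let $B_\sigma$ be the closed ball of radius $\rho$ around $\boldsymbol\Psi_0^\sigma$. It meets $\Theta_S$ only if $\sigma$ is admissible. In that case let $\widehat{\boldsymbol\Psi}_\sigma$ maximize $\ell$ over $B_\sigma\cap\Theta_S$.

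By (RC1), $\ell/m$ converges uniformly to a continuous function whose maximizers are exactly the $\boldsymbol\Psi_0^\sigma$. Hence $\widehat{\boldsymbol\Psi}_\sigma\to\boldsymbol\Psi_0^\sigma$, and with probability tending to one

$$\sup\{\ell(\boldsymbol\Psi):\boldsymbol\Psi\notin\textstyle\bigcup_\sigma B_\sigma\}<\ell(\boldsymbol\Psi_0). \tag{3}$$

This gives the last assertion.

Let $\boldsymbol s_\sigma$ be the score vector of the sub-model at $\boldsymbol\Psi_0^\sigma$. Its entries form a basis of $V_\sigma$. By (RC2), for $b=o_p(\sqrt m)$,

$$2\{\ell(\boldsymbol\Psi_0^\sigma+b/\sqrt m)-\ell(\boldsymbol\Psi_0)\}=2\langle b^\top\boldsymbol s_\sigma,Z_m\rangle-\|b^\top\boldsymbol s_\sigma\|^2+o_p(|b|^2). \tag{4}$$

The maximizing $b$ is therefore $O_p(1)$. Up to $o_p(1)$, it is the coefficient vector in the least squares regression of $Z_m$ on $\boldsymbol s_\sigma$. Also by (RC2), the estimated information divided by $m$ converges to the Gram matrix of $\boldsymbol s_\sigma$. The remaining assertions are the usual least squares formulas. ■

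We use two consequences repeatedly. First, if the $V_\sigma$ are distinct, then $\|P_\sigma Z\|^2-\|P_\tau Z\|^2$ is a nonzero polynomial in $Z$ for $\sigma\ne\tau$. Ties then have probability zero, and $(Z_m,\hat\sigma)$ converges in law to $(Z,\arg\max_\sigma\|P_\sigma Z\|)$. Second, if $\mathcal G$ is null, deleting it from $S$ does not change the admissible matchings. Applying Proposition 1 to both sub-models gives

$$\Lambda\xrightarrow{d}\max_\sigma\|P_\sigma Z\|^2-\max_\sigma\|P'_\sigma Z\|^2\le\max_\sigma\|(P_\sigma-P'_\sigma)Z\|^2. \tag{5}$$

We next record three facts about noise models.

**Lemma 1** *Every noise model satisfies (RC1) and (RC2). Its slope scores have Gram matrix $\Gamma\otimes\Sigma$ and are orthogonal to all other scores.*

**Proof of Lemma 1.** Suppose that $\boldsymbol\Psi$ gives the true distribution. By continuity the conditional densities agree for every $\boldsymbol x$. Finite normal mixtures are identifiable (Teicher, 1963), so each affine function $\beta_{j0}+\boldsymbol x^\top\boldsymbol\beta_j$ takes values in $\{\mu_1,\dots,\mu_K\}$. It is therefore constant, and $\boldsymbol\Psi$ is a relabelling of $\boldsymbol\Psi_0$.

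The log-density and its derivatives are bounded by polynomials in $|\boldsymbol x|$ and $|y|$, which gives the required integrability and the information identity. The scores other than those of the slopes are functions of $Y$ alone, so orthogonality follows from independence and $E\boldsymbol X=\boldsymbol 0$. Finally, the functions $y^i\varphi(y-\mu_k)$, for $0\le i\le2$ and $1\le k\le K$, are linearly independent. Both blocks of the information are thus positive definite. ■

**Lemma 2** *Let $\mu_k=\epsilon a_k$ with fixed distinct $a_k$, and put $h_0(y)=y\varphi(y)/f(y)$ and $h_1(y)=(y^2-1)\varphi(y)/f(y)$. As $\epsilon\to0$, the Gram matrix of $(h_0,h_1)$ tends to $\mathrm{diag}(1,2)$, and in the norm of $L^2(P)$*

$$v_k:=s_k/\pi_k=h_0+\epsilon a_kh_1+O(\epsilon^2).$$

**Proof of Lemma 2.** Expand $(y-\mu)\varphi(y-\mu)$ at $\mu=0$. For $|\mu|\le1$ the remainder after the linear term is at most $C\mu^2(1+|y|)^3e^{|y|}\varphi(y)$. Also $f(y)\ge e^{-1/2-|y|}\varphi(y)$ for small $\epsilon$. These bounds give the error estimate, and dominated convergence gives the Gram matrix. ■

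**Lemma 3** *In a noise model with equal weights, Proposition 1 holds for the ordered refit with (2) replaced by $\|P_\sigma Z_m\|^2-\Delta_\sigma(Z_m)+o_p(1)$. Each $\Delta_\sigma$ is a continuous function of the projection on the non-slope scores. Moreover $0\le\Delta_\sigma(Z)\le\Delta$ for a single variable $\Delta\sim\chi^2_{K-1}$.*

**Proof of Lemma 3.** All the points $\boldsymbol\Psi_0^\sigma$ satisfy the order constraint, so the localization is unchanged. In (4), $b$ is now restricted to a closed convex cone, and the restriction involves only the weights. By Lemma 1 the quadratic separates into a slope part and a non-slope part. The slope part is maximized as before. The non-slope part loses a squared distance $\Delta_\sigma$ to the cone. Every one of these cones contains the subspace on which the weights are held fixed, which has codimension $K-1$. Let $\Delta$ be the squared distance to that subspace. ■

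**Proof of Theorem 2.** We divide the proof into four steps.

**Step 1: (Encoding the matching).** Choose $a_1,\dots,a_K$ so that the ratios $(a_k-a_i)/(a_j-a_i)$ are different for different ordered triples $(i,j,k)$ of distinct indices. This is possible because they are different rational functions. Set $\mu_k=\epsilon a_k$ and

$$\lambda_j(\sigma)=\frac{a_{\sigma(j)}-a_{\sigma(1)}}{a_{\sigma(2)}-a_{\sigma(1)}},\qquad3\le j\le K .$$

The number $\lambda_j(\sigma)$ determines $\sigma(1)$, $\sigma(2)$ and $\sigma(j)$. The $K!$ points $\lambda(\sigma)\in\mathbb R^{K-2}$ are therefore distinct. By polynomial interpolation there are a finite set $\mathcal V$ of monomials in $\lambda_3,\dots,\lambda_K$, closed under taking divisors, and numbers $c_{\nu ie}$ such that

$$D_\sigma(i,e)=\sum_{\nu\in\mathcal V}c_{\nu ie}\,\nu(\lambda(\sigma))\qquad\text{for all }\sigma,\ i\le p,\ e\le r. \tag{6}$$

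For each $\nu\ne1$ in $\mathcal V$, fix a factorization $\nu=\lambda_j\nu'$ with $j=j(\nu)$.

**Step 2: (The covariates).** For $i\le p$, take independent standard normal variables $\zeta_i$, $\xi_{\nu i}$ for $\nu\in\mathcal V$, and $\eta_{\nu i}$ for $\nu\ne1$. All are independent of $Y$. Put $\tilde\xi=\epsilon^{-1/2}\xi$ and $\tilde\eta=\epsilon^{-3/2}\eta$. The following list defines the covariates and the sub-model. Each covariate belongs to exactly one slot.

| Covariate | Slot | Range |
|---|---|---|
| $\tilde\xi_{1i}-\zeta_i$ | 1 | $i\le p$ |
| $\tilde\eta_{\nu i}$ | 1 | $\nu\ne1,\ i\le p$ |
| $\tilde\eta_{\nu i}+\tilde\xi_{\nu'i}$ | 2 | $\nu\ne1,\ i\le p$ |
| $\tilde\eta_{\nu i}+\tilde\xi_{\nu i}$ | $j(\nu)$ | $\nu\ne1,\ i\le p$ |
| $\sum_{\nu,i}c_{\nu ie}\tilde\xi_{\nu i}$ | 1 | $e\le r$ |

The last row is the family $\mathcal G$. To make $\Sigma$ nonsingular, add to every covariate its own independent $N(0,\epsilon)$ variable. We obtain a noise model with

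$$d=r+p(3|\mathcal V|-2). \tag{7}$$

**Step 3: (The nuisance space is nearly free of $\sigma$).** By Lemma 1 the non-slope scores add the same term to every $\|P_\sigma Z\|^2$ and $\|P'_\sigma Z\|^2$, so we omit them. We also divide each slope score by the weight of its component, which changes no statistic. By Lemma 2,

$$v_k\zeta=h_0\zeta+O(\epsilon),\qquad v_k\tilde\xi=h_0\tilde\xi+O(\epsilon^{1/2}),\qquad v_k\tilde\eta=(h_0+\epsilon a_kh_1)\tilde\eta+O(\epsilon^{1/2}).$$

The added $N(0,\epsilon)$ variables contribute a further $O(\epsilon^{1/2})$ to each score.

Fix $\sigma$. Let $R_{1i}$ be the score from the first row of the list, and let $A_{\nu i},B_{\nu i},C_{\nu i}$ be those from the next three rows. With $j=j(\nu)$ and $\lambda_j=\lambda_j(\sigma)$, define

$$R_{\nu i}=C_{\nu i}-(1-\lambda_j)A_{\nu i}-\lambda_jB_{\nu i}.$$

Since $a_{\sigma(j)}=(1-\lambda_j)a_{\sigma(1)}+\lambda_ja_{\sigma(2)}$, the terms in $\tilde\eta$ cancel, and

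$$R_{1i}=h_0(\tilde\xi_{1i}-\zeta_i)+O(\epsilon^{1/2}),\qquad R_{\nu i}=h_0(\tilde\xi_{\nu i}-\lambda_j\tilde\xi_{\nu'i})+O(\epsilon^{1/2}). \tag{8}$$

Thus $V'_\sigma$ has the basis

$$\begin{aligned}
\epsilon^{1/2}R_{1i}&=h_0\xi_{1i}+o(1),\\
\epsilon^{1/2}R_{\nu i}&=h_0\xi_{\nu i}-\lambda_jh_0\xi_{\nu'i}+o(1),\\
\epsilon^{3/2}A_{\nu i}&=h_0\eta_{\nu i}+o(1),\\
\epsilon^{1/2}(B_{\nu i}-A_{\nu i})&=(a_{\sigma(2)}-a_{\sigma(1)})h_1\eta_{\nu i}+h_0\xi_{\nu'i}+o(1).
\end{aligned}$$

Let $U$ be the span of all the $h_0\xi_{\nu i}$, $h_0\eta_{\nu i}$ and $h_1\eta_{\nu i}$. This space does not depend on $\sigma$, and the Gram matrix of its generators has a nonsingular limit. The leading terms displayed above are obtained from these generators by an invertible triangular matrix that is free of $\epsilon$. Hence

$$\|P'_\sigma-P_U\|\to0\qquad\text{for every }\sigma. \tag{9}$$

**Step 4: (The tested scores).** By (8) and induction on the degree of $\nu$, the vector $h_0\tilde\xi_{\nu i}$ differs from $\nu(\lambda(\sigma))h_0\zeta_i$ by an element of $V'_\sigma$ and an error $O(\epsilon^{1/2})$. The vectors $h_0\zeta_i$ are orthogonal to $U$. By (6) and (9), the residual of the $e$th tested score on $V'_\sigma$ is therefore

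$$\sum_{i=1}^pD_\sigma(i,e)\,h_0\zeta_i+o(1). \tag{10}$$

Extend $Z$ to a standard Gaussian vector on the span of $\mathcal H$, $U$ and the $h_0\zeta_i$. The dimension of this span is bounded in $\epsilon$. Put $G_i=\langle h_0\zeta_i,Z\rangle/\|h_0\|$, so that $G\sim N_p(\boldsymbol 0,I)$. Let $\Pi_\sigma$ be the projection on the columns of $D_\sigma$. As $D_\sigma$ has full column rank, (9) and (10) give, as $\epsilon\to0$,

$$\|P'_\sigma Z\|^2=\|P_UZ\|^2+o_p(1),\qquad\|(P_\sigma-P'_\sigma)Z\|^2=\|\Pi_\sigma G\|^2+o_p(1). \tag{11}$$

For the same reason, the variables $\langle u_{\sigma,jl},Z\rangle$ with $(j,l)\in\mathcal G$ are within $o_p(1)$ of the $z$-statistics of the regression of $G$ on $D_\sigma$. The $\Pi_\sigma$ are distinct, so $\|\Pi_\sigma G\|$ has almost surely a unique maximizer, and the $V_\sigma$ are distinct for small $\epsilon$. The theorem now follows from Proposition 1 and (5). ■

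**Proof of Theorem 1. (i) upper bound:** The Gaussian correlation inequality (Royen, 2014) states that $P(Z\in\bigcap_\sigma E_\sigma)\ge\prod_\sigma P(Z\in E_\sigma)$ for closed convex sets $E_\sigma$ that are symmetric about the origin. Let $z$ be the two-sided normal critical value at level $\alpha/r$. For admissible $\sigma$ take

$$E_\sigma=\{w:|\langle u_{\sigma,jl},w\rangle|\le z\text{ for all }(j,l)\in\mathcal G\cap\mathcal N_\sigma\}.$$

Each has probability at least $1-\alpha$. By Proposition 1, whichever matching is chosen,

$$\limsup_{m\to\infty}\mathrm{FWER}\le P\big(Z\notin\textstyle\bigcap_\sigma E_\sigma\big)\le1-(1-\alpha)^N .$$

For $W$ and $\Lambda$, take $E_\sigma=\{w:\|(P_\sigma-P'_\sigma)w\|^2\le\chi^2_{r,1-\alpha}\}$ and use (5).

**(ii) sharpness:** For $K\ge3$, apply Theorem 2 with $p=rK!$, taking the $D_\sigma$ to be disjoint blocks of columns of the identity matrix. Then $W^*$ is the maximum of $K!$ independent $\chi^2_r$ variables.

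For $K=2$ it suffices to verify Example 1. There $V'_\sigma$ does not depend on $\sigma$, and $P_\sigma-P'_\sigma$ projects on the span of the $s_{\sigma(1)}X_l$. So $W$ and $\Lambda$ converge to $\max_k|G^{(k)}|^2$, where the $G^{(k)}$ are jointly Gaussian standard vectors in $\mathbb R^r$ with cross-covariances $\Gamma_{jk}(\Gamma_{jj}\Gamma_{kk})^{-1/2}I_r$. For $j\ne k$, the bound $f(y)\ge\{\pi_j\pi_k\varphi(y-\mu_j)\varphi(y-\mu_k)\}^{1/2}$ shows that $\Gamma_{jk}\to0$ as the gaps grow. Dominated convergence gives $\Gamma_{kk}\to\pi_k$.

Finally, $t_{jl}^2=W$ when $r=1$, which gives the statement about $F(\alpha)$. ■

**Proof of Proposition 2.** The coefficients of $u_{\sigma,jl}$ in the basis $\boldsymbol s_\sigma$ are proportional to a column of the inverse information matrix. By assumption, every slope score in this basis has a nonzero coefficient. The scores of the full model are linearly independent, so $u_{\sigma,jl}\in V_\tau$ forces $V_\sigma\subseteq V_\tau$, and hence $V_\sigma=V_\tau$. This means that $S_{\sigma^{-1}(k)}=S_{\tau^{-1}(k)}$ for all $k$, so $\sigma=\tau$. In particular the $V_\sigma$ are distinct. With $z$ as in the proof of Theorem 1,

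$$F(\alpha)=\sum_\sigma P\Big(\sigma\text{ maximizes }\|P_\sigma Z\|,\ \max_{(j,l)\in\mathcal G}|\langle u_{\sigma,jl},Z\rangle|>z\Big). \tag{12}$$

Fix $u=u_{\sigma,jl}$ and write $Z=Tu+Z^\perp$, with $T$ standard normal and independent of $Z^\perp$. We have shown that $\kappa=\max_{\tau\ne\sigma}\|P_\tau u\|<1$. Now

$$\|P_\sigma Z\|\ge|T|,\qquad\|P_\tau Z\|\le\kappa|T|+\|Z^\perp\|\quad(\tau\ne\sigma).$$

Given $|T|>z$, the matching $\sigma$ is therefore the maximizer with probability tending to one as $\alpha\to0$.

Each of the $r$ events that make up the $\sigma$th term of (12) thus has probability $(1+o(1))\alpha/r$. Their pairwise intersections have probability $o(\alpha)$, because the $u_{\sigma,jl}$ are linearly independent for fixed $\sigma$. Each of the $N$ terms is therefore $(1+o(1))\alpha$. ■

**Proof of Theorem 3. (i) small levels:** By Lemma 2, $\Gamma_{jk}\to\pi_j\pi_k>0$ as the intercepts merge. Under the matching $\sigma$, the information for the slopes has entries $\Gamma_{\sigma(i)\sigma(j)}\Sigma_{ij}$. Each off-diagonal entry of its inverse is a rational function of $\varrho$, equal to

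$$-\varrho\,\frac{\Gamma_{\sigma(i)\sigma(j)}}{\Gamma_{\sigma(i)\sigma(i)}\Gamma_{\sigma(j)\sigma(j)}}+O(\varrho^2).$$

It therefore has finitely many zeros. Outside these, Proposition 2 applies with $N=K!$.

For the ordered refit, Lemma 3 changes the criterion in (12) to $\|P_\sigma Z\|^2-\Delta_\sigma(Z)$. Ties still have probability zero, as one sees by conditioning on the non-slope part of $Z$. The $\Delta_\sigma$ depend only on $Z^\perp$, so the proof of Proposition 2 goes through unchanged.

**(ii) many components:** For $K\ge3$ use the construction of Theorem 2 with $r=1$ and $p=K^2$, where $D_\sigma$ has entries $1\{\sigma(j)=k\}$. Each entry is a function of the single variable $\lambda_{\max(j,3)}(\sigma)$, which takes fewer than $K^3$ values. We may thus let $\mathcal V$ consist of the powers of degree less than $K^3$ of each variable. Then $|\mathcal V|\le K^4$, and (7) gives $d\le3K^6$.

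Let $t$ be the limiting statistic of the designated coefficient, and index $G$ by the pairs $(j,k)$. By (11) and Lemma 3, for either refit,

$$t^2\ge\frac1K\max_\sigma\Big(\sum_{j=1}^KG_{j\sigma(j)}\Big)^2-\Delta-o_p(1)\qquad\text{as }\epsilon\to0 .$$

Choose $\epsilon=\epsilon_K$ so that the error term exceeds 1 with probability at most $1/K$.

We bound the maximum by greedy assignment, as in Mordant and Segers (2021). Go through the rows of $(G_{jk})$ in order, and in each take the largest entry in an unused column. The entries chosen are independent maxima of $K,K-1,\dots,1$ standard normal variables. Their sum has mean $(1+o(1))K\sqrt{2\log K}$ and variance at most $K$. Since $\Delta=O_p(K)$, it follows that

$$t^2\ge(2-o_p(1))K\log K\qquad\text{as }K\to\infty .$$

When all $d$ coefficients are tested at overall level $(K!)^{-c}$, the squared critical value is at most $2\log\{d\,(K!)^c\}=(2c+o(1))K\log K$. The designated coefficient is therefore rejected with probability tending to one. ■

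**Proof of Corollary 1.** Use the models of Theorem 1(ii) with $r=1$. The $p^b$ have a common marginal law. Its limit can be made arbitrarily close to the law of the minimum of $K!$ independent uniform variables. That minimum has mean $1/(K!+1)$ and exceeds $\alpha\delta$ with probability $(1-\alpha\delta)^{K!}$. Now apply Markov's inequality to $B^{-1}\sum_bp^b$ at $\alpha/2$, and to $B^{-1}\sum_b1\{p^b>\alpha\delta\}$ at $1-\delta$. ■

**Proof of Theorem 4.** With probability tending to one, $\widetilde{\boldsymbol\Psi}$ lies in one of the balls from the proof of Proposition 1, say $B_{\tilde\sigma}$. By the choice of $\rho$, every nonzero slope of $\boldsymbol\Psi_0^{\tilde\sigma}$ is then nonzero in $\widetilde{\boldsymbol\Psi}$. So $\tilde\sigma$ is admissible for $S$.

Each ball contains exactly one relabelling of $\widetilde{\boldsymbol\Psi}$. Two points in the same ball are at most $2\rho$ apart, and two points in different balls are more than $2\rho$ apart. The region in Step 2 therefore contains $B_{\tilde\sigma}\cap\Theta_S$ and misses every other ball. By (3), the anchored refit equals $\widehat{\boldsymbol\Psi}_{\tilde\sigma}$ with probability tending to one.

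The triple $(S,\mathcal G,\tilde\sigma)$ takes finitely many values and is independent of $\mathcal D_2$. For each value, Proposition 1 shows that every $t_{jl}$ with $(j,l)\in\mathcal G\cap\mathcal N_{\tilde\sigma}$ is asymptotically standard normal. The Bonferroni inequality completes the proof. ■

## References

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013). Valid post-selection inference. *The Annals of Statistics 41*, 802–837.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics 25*, 573–578.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika 62*, 441–444.

Drton, M. (2009). Likelihood ratio tests and singularities. *The Annals of Statistics 37*, 979–1012.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*, 1025–1038.

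Khalili, A., P. Liu, H. Nguyen, and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. *arXiv:2610.22851*.

Khalili, A. and A. N. Vidyashankar (2018). Hypothesis testing in finite mixture of regressions: Sparsity and model selection uncertainty. *The Canadian Journal of Statistics 46*, 429–457.

Marin, J.-M., K. Mengersen, and C. P. Robert (2005). Bayesian modelling and inference on mixtures of distributions. *Handbook of Statistics 25*, 459–507.

Meinshausen, N., L. Meier, and P. Bühlmann (2009). p-values for high-dimensional regression. *Journal of the American Statistical Association 104*, 1671–1681.

Mordant, G. and J. Segers (2021). Maxima and near-maxima of a Gaussian random assignment field. *Statistics and Probability Letters 173*, 109087.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *The Annals of Statistics 9*, 225–228.

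Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics 48*, 139–145.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *Test 19*, 209–256.

Stephens, M. (2000). Dealing with label switching in mixture models. *Journal of the Royal Statistical Society, Series B 62*, 795–809.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics 34*, 1265–1269.

Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. *The Annals of Statistics 37*, 2178–2201.

Zhang, L., R. Ma, T. T. Cai, and H. Li (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. *arXiv:2011.03598*.
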